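# Stochastic MGDA Converges to Local Pareto Optima, Almost Surely

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonconvex multi-objective optimization (MOO), existing analyses of the stochastic multiple gradient descent algorithm (MGDA) establish approximate Pareto stationarity. They leave open whether the iterates converge and whether a limit is optimal in any sense. We answer both questions for single-loop MGDA with double sampling and constant batch size. Take any smooth objectives, add to each an arbitrarily small random linear term, and assume locally bounded, nondegenerate gradient noise. Then, from every initialization, almost every bounded run converges to a **strict local Pareto optimum at which all task weights are positive**. The Pareto stationarity measure and the conflict-avoidant (CA) distance of the last iterate are almost surely $\mathcal O(t^{-1/2}\log t)$, with a constant that depends on the run. The limits satisfy an explicit second-order condition, and we prove conversely that every point satisfying it is stable. These points include parts of the Pareto front that minimize no weighted sum. The analysis uses no convexity, Łojasiewicz inequality, or strict-saddle assumption.

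## 1 Introduction

Multi-task learning and many other applications (Sener & Koltun, 2018; Jiang et al., 2026) lead to the MOO problem
$$\min_{x\in\mathbb R^m}F(x):=(f_1(x),\dots,f_K(x)),\qquad f_i(x)=\mathbb E_s[f_i(x;s)].$$
MGDA (Fliege & Svaiter, 2000; Désidéri, 2012) moves along a direction that improves all objectives at once. Its stochastic versions learn task weights together with the model (Fernando et al., 2023; Chen et al., 2023; Xiao et al., 2023). Zhang et al. (2025) analyzed the single-loop version with double sampling under generalized smoothness. They obtained $\epsilon$-accurate Pareto stationarity, averaged over iterations, with $\mathcal O(\epsilon^{-4})$ samples, and an $\epsilon$-level CA distance at each iteration with $\mathcal O(\epsilon^{-17})$ samples.

The goal of MOO, however, is Pareto *optimality*. Stationarity is a weak substitute, since even a point that maximizes every objective is Pareto stationary. This leads to the following question.

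> **Q.** *Does stochastic MGDA converge to a single point on nonconvex problems, and is that point locally Pareto optimal?*

For one objective, a generic function has isolated nondegenerate critical points, and noise repels the iterates from the saddles. With several objectives this argument meets **three obstacles**. First, Pareto stationary points form continua, along which the iterates could wander. Second, degenerate stationary points survive perturbation, because they separate the stable and unstable parts of these continua. Third, the weights are projected onto a simplex, so the dynamics are nonsmooth wherever a weight vanishes.

### 1.1 Our Contributions

**Convergence to a single point.** After almost every linear perturbation, at most $K$ stationary points share the same values of the $K$ Lyapunov functions of MGDA (Theorem 1). This gives convergence of the iterates in the deterministic and stochastic settings (Theorems 2 and 3).

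**Local Pareto optimality.** Our main result, Theorem 4, shows that the limit of stochastic MGDA is almost surely a strict local Pareto optimum with positive weights. Nondegeneracy of the limit and positivity of its weights are proved, not assumed.

**Last-iterate rates.** After $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$ samples, every later iterate is $\epsilon$-stationary and has CA distance at most $\epsilon$ (Corollary 1). No growing batches or variance reduction are used. The constant depends on the instance and the run, so this is consistent with the worst-case bound $\Omega(\epsilon^{-4})$ of Arjevani et al. (2023).

**Which optima are stable.** Theorem 5 gives a converse to Theorem 4. The ratio of the two step sizes determines how concave a part of the Pareto front can be while remaining stable.

### 1.2 Related Works

**Stochastic MOO.** Mercier et al. (2018) proved almost sure convergence of a stochastic MGDA under convexity assumptions. For nonconvex problems, recent work sharpens the stationarity rates (Chen, 2026; Zhuo et al., 2026) and the per-iterate CA guarantees (Huang & Chen, 2026). Table 1 compares the conclusions. We know of no earlier proof that a stochastic MGDA-type method converges to local Pareto optima of nonconvex objectives. Whether such methods offer more than fixed weights has also been debated (Kurin et al., 2022; Hu et al., 2023).

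| Analysis | Conclusion | Iterate | Samples for $\epsilon$-stationarity |
|---|---|---|---|
| Chen et al. (2023); Xiao et al. (2023) | stationarity | average over the run | $\mathcal O(\epsilon^{-4})$, worst case |
| Zhang et al. (2025) | stationarity | average over the run | $\mathcal O(\epsilon^{-4})$, worst case |
| Zhuo et al. (2026), variance reduced | stationarity | average over the run | $\mathcal O(\epsilon^{-3})$, worst case |
| **This paper** | **strict local Pareto optimality** | **last iterate** | $\widetilde{\mathcal O}(\epsilon^{-2})$, asymptotic, generic objectives |

*Table 1: Guarantees for nonconvex stochastic MOO. The assumptions differ between rows.*

**Avoidance of saddle points.** For smooth dynamics, see Pemantle (1990), Brandière & Duflo (1996), Benaïm (1999) and Lee et al. (2016). Once the limit is known to be nondegenerate and interior, we follow the approach of Brandière and Duflo. Most of our work goes into reaching that situation.

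**Genericity and anti-concentration.** The study of generic Pareto sets goes back to Smale (1973). Hamada et al. (2020) used linear perturbations for strongly convex MOO. Our Lemma 3 compares a martingale with a self-similar supersolution, in the spirit of Armstrong & Zeitouni (2016).

## 2 Preliminaries

### 2.1 Pareto concepts and CA distance

Let $\mathcal W$ be the probability simplex in $\mathbb R^K$, with vertices $e_i$. The columns of $\nabla F(x)\in\mathbb R^{m\times K}$ are the gradients. For $z=(x,w)$, write $d(z)=\nabla F(x)w$.

**Definition 1.** A point $\bar x$ is *Pareto stationary* if $d(\bar x,w)=0$ for some $w\in\mathcal W$. It is a *strict local Pareto optimum* if $\max_i(f_i(x)-f_i(\bar x))>0$ for all $x\ne\bar x$ near $\bar x$.

The *CA direction* $d^*(x)$ is the element of least norm in $\nabla F(x)\mathcal W$, and $\|d^*(x)\|$ is the stationarity measure. The *CA distance* is $\|d(z)-d^*(x)\|$. For $w\in\mathcal W$, optimality of $d^*$ gives $\langle d-d^*,d^*\rangle\ge0$, and hence
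$$\|d^*(x)\|^2+\|d(z)-d^*(x)\|^2\le\|d(z)\|^2.\tag{1}$$

### 2.2 Generic objectives

**Assumption 1.** Each $f_i$ is infinitely differentiable.

No global bound on gradients or Hessians is imposed. For $B\in\mathbb R^{m\times K}$, the *tilt* of $F$ is $F_B(x)=F(x)+B^\top x$, with stochastic gradients $\nabla F(x;s)+B$. A statement holds *for almost every tilt* if it holds with $F_B$ in place of $F$ for all $B$ outside a Lebesgue null set. It thus holds almost surely when $B$ is drawn once, uniformly from an arbitrarily small ball.

Some such restriction is necessary, since constant objectives have no strict local optimum. Our null sets depend only on $F$ and the constant $\lambda$ below.

## 3 Stochastic MGDA and Its Lyapunov Functions

We study Algorithm 3 of Zhang et al. (2025) with decreasing step sizes. Its double sampling comes from Chen et al. (2023) and Xiao et al. (2023).

> **Algorithm 1 (Stochastic MGDA with double sampling).** Start from any $z_0=(x_0,w_0)\in\mathbb R^m\times\mathcal W$. For $t=0,1,\dots$, draw three fresh independent samples, put $G_{t,k}=\nabla F(x_t;s_{t,k})$ for $k=1,2,3$, and set
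> $$x_{t+1}=x_t-\alpha_tG_{t,1}w_t,\qquad w_{t+1}=\Pi_{\mathcal W}\big(w_t-\beta_t[G_{t,2}^\top G_{t,3}w_t+\rho_tw_t]\big).$$

Fix $\lambda>0$, $\rho\ge0$ and $\alpha\in(0,1]$. We take $\beta_t=\alpha_t/\lambda$, $\rho_t=\rho\alpha_t$, and
$$\alpha_t=\frac{\alpha}{(t+1)^a}\ \text{ with }\tfrac12<a<1,\qquad\text{or}\qquad\alpha_t=\frac{\alpha\log(t+3)}{t+3}.\tag{2}$$
Write $z_t=(x_t,w_t)$ and $d_t=d(z_t)$. Define $V=(V_1,\dots,V_K)$ by
$$V_i(x,w)=f_i(x)+\tfrac\lambda2\|w-e_i\|^2.$$
These functions underlie the telescoping arguments in the papers just cited. We will also use their differences, which are nearly martingales while the corresponding weights stay positive.

For nonempty $S\subseteq[K]$, let $P_S$ be the orthogonal projector onto the vectors supported on $S$ whose entries sum to zero. Define
$$H(z)=\sum_iw_i\nabla^2f_i(x),\qquad A_S(z)=H(z)+\lambda^{-1}\nabla F(x)P_S\nabla F(x)^\top,$$
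and put $P=P_{[K]}$ and $A=A_{[K]}$. Finally, let
$$\mathcal X_0=\{x: f_i(x)\le f_i(x_0)+2\lambda\text{ for all }i\}.$$
If one objective is a nonnegative loss plus weight decay, then $\mathcal X_0$ is bounded for every tilt.

## 4 Convergence Analysis of the Iterates

**Theorem 1.** *Let Assumption 1 hold and fix $\lambda\ge0$. For almost every tilt and every $y\in\mathbb R^K$, at most $K$ points $x$ admit a weight $w\in\mathcal W$ with $d(x,w)=0$ and $V(x,w)=y$.*

The proof is in Appendix B.1. If $K+1$ such points persisted under all perturbations of the tilt, they would produce $K+1$ distinct eigenvalues of a $K\times K$ matrix.

### 4.1 Deterministic setting

Consider $x_{t+1}=x_t-\alpha d_t$ with a constant step size. *Exact MGDA* takes $d_t=d^*(x_t)$. *Single-loop MGDA* and its fast approximation *MGDA-FA* (Zhang et al., 2025), here without regularization, take $w_{t+1}=\Pi_{\mathcal W}(w_t-\alpha q_t/\lambda)$. They use $q_t=\nabla F(x_t)^\top d_t$ and $q_t=(F(x_t)-F(x_{t+1}))/\alpha$, respectively.

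**Theorem 2.** *Let Assumption 1 hold. For almost every tilt, if $\mathcal X_0$ is bounded and $\alpha$ is small enough, the iterates $x_t$ of each of these three methods converge to a Pareto stationary point.*

### 4.2 Stochastic setting

**Assumption 2.** The matrix $\nabla F(x;s)$ has mean $\nabla F(x)$, is continuous in $x$, and is bounded on bounded sets of $x$ uniformly in $s$.

This holds for smooth losses on a finite training set.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and run Algorithm 1.*

*(a) If $\mathcal X_0$ is bounded, all iterates lie in $\mathcal X_0$ with probability at least $1-C\alpha^2$, where $C$ does not depend on $\alpha$.*

*(b) For almost every tilt, almost surely on the event $\sup_t\|x_t\|<\infty$, the sequence $z_t$ converges to a point $z_\infty=(x_\infty,w_\infty)$ with $d(z_\infty)=0$.*

Theorems 2 and 3 are proved in Appendices B.2 and B.3.

## 5 Local Pareto Optimality and Last-Iterate CA Distance

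### 5.1 Main result

As is usual for saddle avoidance, we require noise in every direction.

**Assumption 3.** $\operatorname{Var}_s(v^\top\nabla F(x;s)n)>0$ for every $x$ and all nonzero $v\in\mathbb R^m$ and $n\in\mathbb R^K$.

This can be enforced by adding independent uniform noise of any positive amplitude to the gradient entries. Put $\sigma_t^2=\sum_{u\ge t}\alpha_u^2$.

**Theorem 4.** *Let Assumptions 1–3 hold. For almost every tilt, every initialization and every schedule in (2), the following hold almost surely on the event $\sup_t\|x_t\|<\infty$.*

*(a) All entries of $w_\infty$ are positive, and $A(z_\infty)\succ0$.*

*(b) The point $x_\infty$ is a strict local Pareto optimum. More precisely, for some $c>0$ and all $x$ near $x_\infty$,*
$$\max_i\big(f_i(x)-f_i(x_\infty)\big)\ge c\|x-x_\infty\|^2.$$

*(c) With finite random constants, $\|d_t\|=\mathcal O(\sqrt{\alpha_t\log t})$ and $\|z_t-z_\infty\|=\mathcal O(\sigma_t\sqrt{\log t})$.*

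The proof, in Appendix C, has three stages. First, noise spreads the limits of the differences $V_i-V_j$ so widely that they miss the values attained at degenerate points. Second, a run with a vanishing limit weight would have to stay much farther than $\sigma_t$ from its limit. An error bound shows that it would then converge faster than any power of $t$, which is a contradiction. Third, near an interior limit the dynamics are smooth and saddles can be excluded.

Theorems 3 and 4 together with (1) give the following.

**Corollary 1.** *In the setting of Theorem 4, let $\mathcal X_0$ be bounded and use the second schedule in (2). With probability at least $1-C\alpha^2$, the iterates converge to a strict local Pareto optimum with $f_i(x_\infty)\le f_i(x_0)+2\lambda$ for all $i$, and*
$$\|d^*(x_t)\|+\|d_t-d^*(x_t)\|=\mathcal O\big(t^{-1/2}\log t\big).$$

Unlike the warm-start guarantee of Zhang et al. (2025), this bound does not make the CA distance small in the first iterations.

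### 5.2 Which optima are stable

**Theorem 5.** *Let Assumptions 1 and 2 hold. Suppose $\bar z=(\bar x,\bar w)\in\mathbb R^m\times\mathcal W$ satisfies $d(\bar z)=0$, $\bar w>0$ and $A(\bar z)\succ0$. Given a neighborhood $U$ of $\bar z$ and $\delta>0$, if $\|z_0-\bar z\|$ and $\alpha$ are small enough, then all iterates lie in $U$ with probability at least $1-\delta$.*

The proof is in Appendix C.5. The usual second-order sufficient condition for local Pareto optimality asks that $H$ be positive definite on $\ker(P\nabla F^\top)$. It implies $A\succ0$ for all small $\lambda$. Minimizing a weighted sum instead requires $H\succeq0$ on the whole space.

For example, take $f_1=x-x^2$ and $f_2=-x-x^2$. The origin is a strict local Pareto optimum, yet it *maximizes* the only weighted sum for which it is stationary. There $A=-2+2/\lambda$, so it is stable for stochastic MGDA when $\lambda<1$.

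## 6 Conclusion

For generic smooth objectives, bounded runs of stochastic MGDA converge to strict local Pareto optima with positive weights, at a last-iterate rate within logarithmic factors of $t^{-1/2}$. The guarantees are local and asymptotic, and they concern the tilted objectives. Bounding the time needed to enter the asymptotic regime and treating nonsmooth losses remain open.

## A Notation and One-Step Estimates

We regard $d$, $V$ and $A_S$ as smooth functions on $\mathcal Z=\mathbb R^m\times\{w:\mathbf 1^\top w=1\}$. Let $\mathcal Z_S$ be the affine subspace where $w_j=0$ for $j\notin S$. For $z,z^\circ\in\mathcal Z$, expanding the squares gives
$$PV(z)=P(F(x)-\lambda w),\qquad\langle w^\circ,V(z)-V(z^\circ)\rangle=\langle w^\circ,F(x)-F(x^\circ)\rangle+\tfrac\lambda2\|w-w^\circ\|^2.\tag{3}$$

Both schedules in (2) are decreasing and satisfy
$$t\alpha_t\to\infty,\qquad\alpha_t=o(\sigma_t^2),\qquad\sigma_t=\mathcal O(t^{-b})\ \text{ for some }b>0.\tag{4}$$
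We split time into *windows* $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}$ is the least index with $\sum_{t_k\le t<t_{k+1}}\alpha_t\ge1$. These sums lie in $[1,2]$ and tend to $1$. By (4), $t_{k+1}/t_k\to1$.

Let $\mathcal F_t$ be the history before the samples of step $t$ are drawn. Write $\mathbb E_t$, $\mathbb P_t$ and $\operatorname{Var}_t$ for conditioning on it. We use Lévy's zero–one law: $\mathbb P_t(E)\to\mathbf 1_E$ almost surely for every event $E$ determined by the whole history.

It suffices to work on $\{\sup_t\|x_t\|\le R_0\}$ for each integer $R_0$. In martingale convergence and concentration arguments, increments are set to zero when $\|x_t\|>R_0$. Constants $c,C>0$ may depend on $R_0$ and change between lines. Put
$$\xi_t=G_{t,1}w_t-d_t,\qquad\zeta_t=G_{t,2}^\top G_{t,3}w_t-\nabla F(x_t)^\top d_t,\qquad\eta_t=\zeta_t-\nabla F(x_t)^\top\xi_t.$$
Given $\mathcal F_t$, the vectors $\xi_t$ and $\zeta_t$ are independent and centered. The covariance of $\eta_t$ is a continuous function of $z_t$, by dominated convergence.

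**Lemma 1.** *Let Assumptions 1 and 2 hold and $\|x_t\|\le R_0$. Then $\xi_t$ and $\zeta_t$ are bounded, $\|z_{t+1}-z_t\|\le C\alpha_t$, and*
$$V_i(z_{t+1})\le V_i(z_t)-\alpha_t\|d_t\|^2-\alpha_t\big(\langle\nabla f_i(x_t),\xi_t\rangle+\langle w_t-e_i,\zeta_t\rangle\big)+C\alpha_t^2,\tag{5}$$
$$PV(z_{t+1})=PV(z_t)+P(\alpha_t\eta_t-\mu_t)+\mathcal O(\alpha_t^2).\tag{6}$$
*Here $\mu_t\ge0$, and $\mu_{t,j}=0$ whenever $w_{t+1,j}>0$. Under Assumption 3, also*
$$\operatorname{Var}_t\langle v,\xi_t\rangle\ge c\|v\|^2,\qquad\operatorname{Var}_t\langle n,\eta_t\rangle\ge\operatorname{Var}_t\langle n,\zeta_t\rangle\ge c\|n\|^2.\tag{7}$$

*Proof.* The first claims follow from Assumption 2. Taylor's formula gives
$$F(x_{t+1})=F(x_t)-\alpha_t\nabla F(x_t)^\top(d_t+\xi_t)+\mathcal O(\alpha_t^2).$$
Let $h_t=\nabla F(x_t)^\top d_t+\zeta_t+\rho_tw_t$. Since projection is nonexpansive,
$$\tfrac\lambda2\|w_{t+1}-e_i\|^2\le\tfrac\lambda2\|w_t-e_i\|^2-\alpha_t\langle w_t-e_i,h_t\rangle+C\alpha_t^2.$$
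Adding the $i$-th coordinate of the Taylor formula proves (5).

The optimality conditions of the projection read $\lambda(w_{t+1}-w_t)=P(\mu_t-\alpha_th_t)$, with $\mu_t$ as stated. Together with (3), this proves (6).

By continuity and compactness, $\operatorname{Var}(v^\top\nabla F(x;s)n)\ge c\|v\|^2\|n\|^2$ for $\|x\|\le R_0$. As $\|w_t\|^2\ge1/K$, this gives the bound for $\xi_t$ and shows $\mathbb E_t\|G_{t,3}w_t\|^2\ge c$. Conditioning on $G_{t,3}$ then gives the bound for $\zeta_t$. Independence gives the bound for $\eta_t$. ∎

## B Detailed Proofs for Convergence of the Iterates

### B.1 Proof of Theorem 1

Consider tuples $(B,y,z^0,\dots,z^K)$ with $z^k=(x^k,w^k)\in\mathcal Z$ and the $x^k$ distinct. They form an open subset of an affine space. Let $\Phi$ be the smooth map listing all $\nabla F_B(x^k)w^k$ and $V_B(z^k)-y$, where $V_B$ is built from $F_B$. We must show that $Z=\Phi^{-1}(0)$ projects to a null set of matrices $B$.

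Fix a point of $Z$ and a vector $(\dot B,\dot y,\dot z^0,\dots,\dot z^K)\in\ker D\Phi$. Linearize $V_B(z^k)=y$ and take the inner product with $w^k$. Since $\nabla F_B(x^k)w^k=0$ and $\sum_iw^k_i(w^k-e_i)=0$, the terms in $\dot z^k$ vanish, leaving
$$\langle\dot y,w^k\rangle=(x^k)^\top\dot Bw^k\qquad(k=0,\dots,K).$$

Suppose every matrix $\dot B$ occurs in $\ker D\Phi$. Choose $v$ so that the numbers $\theta_k=\langle v,x^k\rangle$ are distinct. For each $i$, take a kernel vector with $\dot B=ve_i^\top$, and let its component $\dot y$ be the $i$-th row of a matrix $Y\in\mathbb R^{K\times K}$. Then $Yw^k=\theta_kw^k$ with $w^k\neq0$ for all $k$. So $Y$ has $K+1$ distinct eigenvalues, which is impossible. Thus at every point of $Z$, the projection of $\ker D\Phi$ to the $B$-coordinates is not onto.

Let $Z_r$ be the part of $Z$ where $D\Phi$ has rank $r$. Near a point of $Z_r$, choose $r$ components of $\Phi$ with independent differentials. Their zero set is a smooth manifold $M$ that locally contains $Z$. At every point of $Z_r\cap M$, the tangent space of $M$ equals $\ker D\Phi$. These points are therefore critical for the projection $M\to\mathbb R^{m\times K}$, and their image is null by Sard's theorem. Countably many such manifolds cover each $Z_r$. ∎

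### B.2 Proof of Theorem 2

Let $x_t\in\mathcal X_0$. Both single-loop methods have $q_t=\nabla F(x_t)^\top d_t+\mathcal O(\alpha\|d_t\|^2)$. The computation leading to (5) gives
$$V_i(z_{t+1})\le V_i(z_t)-(\alpha-C\alpha^2)\|d_t\|^2.$$
For exact MGDA the same inequality holds with $f_i$ in place of $V_i$, since $\langle\nabla f_i,d^*\rangle\ge\|d^*\|^2$.

Take $C\alpha\le1/2$. As $f_i\le V_i\le f_i+\lambda$, induction keeps the iterates in $\mathcal X_0$. Hence $V(z_t)$, or $F(x_t)$ for exact MGDA, converges, and $d_t\to0$. By Theorem 1, applied with $\lambda=0$ for exact MGDA, the sequence $x_t$ has finitely many cluster points. They are all Pareto stationary. A bounded sequence with vanishing increments and finitely many cluster points converges. ∎

### B.3 Proof of Theorem 3

**(a)** Sum (5) up to the first exit from $\mathcal X_0$. Since $V_i(z_0)\le f_i(x_0)+\lambda$, an exit forces one of the $K$ stopped martingales to exceed $\lambda-C\sigma_0^2$. Each has variance at most $C\sigma_0^2$. For small $\alpha$, Doob's inequality bounds the exit probability by $C\sigma_0^2=\mathcal O(\alpha^2)$. Enlarging $C$ covers the remaining $\alpha$.

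**(b)** The martingale terms in (5) and the terms $\alpha_t\xi_t$ have almost surely convergent sums, because $\sum_t\alpha_t^2<\infty$. On a bounded run $V$ is bounded. So (5) implies that $V(z_t)$ converges and that $\sum_t\alpha_t\|d_t\|^2<\infty$.

By Cauchy–Schwarz, the sum of $\alpha_t\|d_t\|$ over the $k$-th window tends to zero. Hence the oscillation of $x_t$ on that window tends to zero. The same holds for $w_t$, by (3) and the convergence of $V(z_t)$, and therefore for $d_t$. The minimum of $\|d_t\|$ on the window also tends to zero, so $d_t\to0$.

Theorem 1 now leaves finitely many cluster points for $x_t$, and so $x_t$ converges. By (3), $w_t$ converges too. ∎

## C Detailed Proofs for Local Pareto Optimality

### C.1 The limit is nondegenerate

For nonempty $S\subseteq[K]$, put $k=|S|-1$ and define
$$\mathcal C_S=\{z\in\mathcal Z_S:d(z)=0\},\qquad\mathcal D_S=\{z\in\mathcal C_S:\det A_J(z)=0\text{ for some }J\supseteq S\}.$$
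Let $\mathcal H^q$ denote $q$-dimensional Hausdorff measure. We use the following case of Federer (1969, Theorem 3.4.3): for $k\ge1$, the critical values of a $C^2$ map from a $k$-dimensional manifold to $\mathbb R^k$ form an $\mathcal H^{k-1/2}$-null set.

**Lemma 2.** *For almost every tilt and every $S$, the set $\mathcal C_S$ is a smooth $k$-dimensional manifold or is empty. If $k=0$, then $\mathcal D_S$ is empty. If $k\ge1$, then $\mathcal H^{k-1/2}(P_SV(\mathcal D_S))=0$.*

*Proof.* The set $M=\{(B,z):z\in\mathcal Z_S,\ \nabla F_B(x)w=0\}$ is a manifold of dimension $mK+k$, because the defining map is a submersion in $B$. By Sard's theorem, almost every $B$ is a regular value of the projection $M\to\mathbb R^{m\times K}$.

For such a tilt, $0$ is a regular value of $d$ on $\mathcal Z_S$. The tangent space of $\mathcal C_S$ is
$$\{(v,\omega):\omega=P_S\omega,\ Hv+\nabla F\omega=0\}.$$
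On it, the differential of $P_SV$ is $P_S\nabla F^\top v-\lambda\omega$. This has a nonzero kernel exactly when $A_S$ is singular. For $k\ge1$, Federer's theorem therefore handles the points with $\det A_S=0$. For $k=0$ there are no such points.

Now let $J\supsetneq S$, and work on the open subset of $M$ where $\det A_S\neq0$. Varying the columns of $B$ outside $S$ stays in this subset, and $\det A_J$ is a polynomial in those columns. It is not the zero polynomial: if every tilted gradient indexed by $J\setminus S$ equals the average of those indexed by $S$, then $A_J=A_S$. Thus $\det A_J$ vanishes to finite order at each point.

In a chart, each zero of $\det A_J$ consequently lies in a set $\{h=0,\ \nabla h\ne0\}$, where $h$ is a partial derivative of $\det A_J$ of some order, possibly zero. So the zeros lie in countably many hypersurfaces of $M$. Almost every $B$ is a regular value of the projections from all these hypersurfaces. Their fibers over $B$ then have dimension $k-1$, and are empty if $k=0$. For $k\ge1$, their images under $P_SV$ are $\mathcal H^{k-1/2}$-null. ∎

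From here through Appendix C.4, Assumptions 1–3 hold. We fix a tilt satisfying Theorem 1 and Lemma 2, and call the tilted objectives $F$.

**Lemma 3.** *Let $0<q<k$, and let $\mathcal N\subset\operatorname{range}P_S$ be $\mathcal H^q$-null. The event that $z_t$ converges, $w_\infty$ has support $S$, and $P_SV(z_\infty)\in\mathcal N$ has probability zero.*

*Proof.* Fix $\bar z\in\mathbb R^m\times\mathcal W$ whose weight has support $S$. By (7), we can choose linear coordinates on $\operatorname{range}P_S\cong\mathbb R^k$ in which the covariance $\Sigma(z)$ of $P_S\eta_t$, given $z_t=z$, satisfies $\Sigma(\bar z)=I$. Let $U$ be a small neighborhood of $\bar z$ and let $n$ be large. If $t\ge n$ and $z_t\in U$, then $w_{t+1}$ is positive on $S$, so (6) gives
$$P_SV(z_{t+1})=P_SV(z_t)+\alpha_tP_S\eta_t+\mathcal O(\alpha_t^2).\tag{8}$$

Let $\psi(y)=(1+\|y\|^2/(2p+2))^{-p}$. Put $k_p=kp/(p+1)$ and $\theta=\|y\|^2/(2p+2+\|y\|^2)$. Differentiation gives
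$$\langle y,\nabla\psi\rangle+\operatorname{tr}\nabla^2\psi=-\big(k_p(1-\theta)+2p\theta^2\big)\psi\le-\Big(k_p-\frac{k^2}{8p}\Big)\psi.\tag{9}$$
Fix $p$ so large that $k_p-k^2/(8p)>q$. Note also that $\|\nabla^j\psi(y)\|\le C(1+\|y\|)^{-j}\psi(y)$ for $j\le3$.

Take any center $y^\circ\in\mathbb R^k$ and radius $0<r\le\sigma_n$. Define
$$\tau_t=\sigma_t^2+r^2,\qquad y_t=\frac{P_SV(z_t)-y^\circ}{\sqrt{\tau_t}},\qquad h_t=\tau_t^{-q/2}\psi(y_t),\qquad\varepsilon_t=\frac{\alpha_t}{\sqrt{\tau_t}}.$$
Then $\tau_{t+1}=(1-\varepsilon_t^2)\tau_t$, and (8) becomes
$$y_{t+1}=(1-\varepsilon_t^2)^{-1/2}\big(y_t+\varepsilon_tP_S\eta_t+\mathcal O(\varepsilon_t^2\sqrt{\tau_t})\big).$$
Taylor's formula and the bounds on $\nabla^j\psi$ give, uniformly in $y^\circ$ and $r$,
$$\mathbb E_th_{t+1}-h_t=\tfrac12\varepsilon_t^2\tau_t^{-q/2}\Big[q\psi+\langle y_t,\nabla\psi\rangle+\operatorname{tr}(\Sigma(z_t)\nabla^2\psi)+\mathcal O(\varepsilon_t+\sqrt{\tau_t})\psi\Big],$$
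with $\psi$ and its derivatives evaluated at $y_t$. Here $\varepsilon_t\le\alpha_t/\sigma_t\to0$ and $\tau_t\le2\sigma_n^2$. By (9), the bracket is negative when $U$ is small enough and $n$ is large enough.

Thus $(h_t)_{t\ge n}$, stopped on leaving $U$, is a nonnegative supermartingale with $h_n\le\sigma_n^{-q}$. If the run stays in $U$ and $\|P_SV(z_\infty)-y^\circ\|\le r$, then $\lim h_t\ge cr^{-q}$. Fatou's lemma yields
$$\mathbb P\big(z_t\in U\text{ for all }t\ge n,\ \|P_SV(z_\infty)-y^\circ\|\le r\big)\le C\sigma_n^{-q}r^q.$$
Cover $\mathcal N$ by balls with $\sum_ir_i^q$ arbitrarily small. A countable union over $n$ and over the neighborhoods $U$ finishes the proof. ∎

By Lemma 2, and Lemma 3 with $q=k-1/2$ when $k\ge1$, almost every bounded run satisfies
$$z_\infty\in\mathcal C_S\setminus\mathcal D_S,\qquad\text{where }S=\operatorname{supp}w_\infty.\tag{10}$$

### C.2 A lemma on future noise

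**Lemma 4.** *For each $t$, let $X_t$ and weights $(a_{t,u})_{u\ge t}$ be $\mathcal F_t$-measurable, with $0<\nu_t^2:=\sum_ua_{t,u}^2<\infty$. Suppose $\sup_u|a_{t,u}|/\nu_t$ is bounded by a deterministic sequence tending to zero. Let $Y_{t,u}$ be $\mathcal F_{u+1}$-measurable, with $\mathbb E_uY_{t,u}=0$, $|Y_{t,u}|\le C$ and $\mathbb E_uY_{t,u}^2\ge c$. Put $N_t=\sum_{u\ge t}a_{t,u}Y_{t,u}$. Then, almost surely,*
$$\liminf_t\frac{X_t+N_t}{\nu_t}>-\infty\quad\Longrightarrow\quad\frac{X_t}{\nu_t}\to+\infty.$$

*Proof.* Fix $\theta>0$ and let $Z=\exp(-\theta N_t/\nu_t)$. For large $t$, a second-order expansion gives
$$\mathbb E_u\exp(-\theta a_{t,u}Y_{t,u}/\nu_t)\ge\exp\big(c\theta^2a_{t,u}^2/(4\nu_t^2)\big).$$
Hoeffding's lemma bounds all exponential moments of the partial sums, so we may multiply these inequalities and pass to the limit. We obtain $\mathbb E_tZ\ge e^{c\theta^2/4}$ and $\mathbb E_tZ^2\le e^{2C^2\theta^2}$. By the Paley–Zygmund inequality, $\mathbb P_t(Z\ge\frac12e^{c\theta^2/4})$ is bounded below by a positive constant. Taking $\theta$ large, we find for each $R$ a number $p(R)>0$ with $\mathbb P_t(N_t<-R\nu_t)\ge p(R)$ for all large $t$.

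Let $E_n$ be the event that $X_t+N_t\ge-n\nu_t$ for all $t\ge n$. For large $t$, the inequality $X_t\le R\nu_t$ implies $\mathbb P_t(E_n)\le1-p(R+n)$. By Lévy's law this happens only finitely often on $E_n$. Now let $R$ and $n$ range over the positive integers. ∎

In our applications, the bounds on $Y_{t,u}$ hold only under an $\mathcal F_u$-measurable condition, such as $z_u\in U$. When the condition fails we replace $Y_{t,u}$ by an independent random sign, which we add to $\mathcal F_{u+1}$. On the events considered, this changes nothing for large $t$.

### C.3 The limiting weights are positive

**Lemma 5.** *Let $S\neq[K]$, and let $\bar z\in\mathcal C_S\setminus\mathcal D_S$ have weight $\bar w\in\mathcal W$ with support $S$. There is an open neighborhood $U$ of $\bar z$ such that the event $E$ that $z_t$ converges to a point of $\mathcal C_S\cap U$ has probability zero.*

*Proof.* **Step 1: local coordinates.** Since $A_S(\bar z)$ is invertible, $P_SV$ restricted to $\mathcal C_S$ is a local diffeomorphism at $\bar z$. For $z\in\mathcal Z$ near $\bar z$, let $\pi(z)=(x^\circ,w^\circ)$ be the nearby point of $\mathcal C_S$ with $P_SV(\pi(z))=P_SV(z)$. If $|S|=1$, this means $\pi\equiv\bar z$. The map $\pi$ is smooth and fixes $\mathcal C_S$ near $\bar z$.

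Fix $i\in S$, and define
$$r(z)=\|z-\pi(z)\|,\qquad W(z)=V_i(z)-V_i(\pi(z)),$$
$$g_j(z)=V_j(z)-V_j(\pi(z))-W(z)\qquad(j\notin S).$$
The function $W$ does not depend on the choice of $i\in S$. Averaging over $i$ with the weights $w^\circ$ and using (3),
$$W(z)=\tfrac12(x-x^\circ)^\top H(\pi(z))(x-x^\circ)+\tfrac\lambda2\|w-w^\circ\|^2+\mathcal O(r^3).\tag{11}$$
Hence $|W|\le Cr^2$. In particular $\nabla W$ vanishes on $\mathcal C_S$, so $\|\nabla W\|\le Cr$. Also $|g_j|\le Cr$.

Let $U$ be a small ball about $\bar z$, and write $W_t=W(z_t)$ and $r_t=r(z_t)$. The function $V\circ\pi$ is a smooth function of $P_SV$. For large $t$ with $z_t\in U$, relations (5), (6) and (8) therefore give
$$\mathbb E_tW_{t+1}\le W_t-\alpha_t\|d_t\|^2+C\alpha_t^2,\qquad|W_{t+1}-W_t|\le C\alpha_t(r_t+\alpha_t),\tag{12}$$
$$g_j(z_{t+1})=g_j(z_t)+\alpha_t\langle n_j(z_t),\eta_t\rangle-\mu_{t,j}+\mathcal O(\alpha_t^2).\tag{13}$$
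Here $n_j(z)$ is bounded and belongs to $e_j-e_i+\operatorname{range}P_S$. Its $j$-th entry is $1$, so $\|n_j\|\ge1$.

**Step 2: an error bound.** Let $U^+$ be the set of $z\in U$ with $w\in\mathcal W$ and $g_j(z)\ge0$ for all $j\notin S$. We claim that, for small $U$,
$$r(z)^2\le C\big(\|d(z)\|^2+\max\{-W(z),0\}\big)\qquad(z\in U^+).\tag{14}$$
Otherwise there are such points $z\to\bar z$, with $r(z)>0$, along which the bracket is $o(r^2)$. Pass to a subsequence on which $(z-\pi(z))/r(z)$ tends to a unit vector $(v,\omega)$. Evaluate matrices at $\bar z$ and put $\chi=\nabla F^\top v-\lambda\omega$. In the limit:

- $Hv+\nabla F\omega=0$, because $d=o(r)$.
- $v^\top Hv+\lambda\|\omega\|^2\ge0$, by (11).
- $\chi$ equals a constant $\chi_0$ on $S$, by the definition of $\pi$.
- $\chi_j\ge\chi_0$ and $\omega_j\ge0$ for $j\notin S$, because $g_j\ge0$ and $w_j\ge0$.

Since $\mathbf 1^\top\omega=0$, these facts give
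$$0\le v^\top Hv+\lambda\|\omega\|^2=-\langle\omega,\chi\rangle=-\sum_{j\notin S}\omega_j(\chi_j-\chi_0)\le0.$$
So $\chi$ is constant on $J=S\cup\operatorname{supp}\omega$. This means $\lambda\omega=P_J\nabla F^\top v$, and hence $A_Jv=0$. As $\bar z\notin\mathcal D_S$, we get $v=0$ and $\omega=0$, a contradiction.

**Step 3: on $E$, the distance $r_t$ dominates the noise.** On $E$ we have $g_j(z_t)\to0$. Summing (13) and using $\mu_t\ge0$ gives, for large $t$,
$$g_j(z_t)+\sum_{u\ge t}\alpha_u\langle n_j(z_u),\eta_u\rangle\ge-C\sigma_t^2.$$
By (7) and Lemma 4 with $a_{t,u}=\alpha_u$, we get $g_j(z_t)/\sigma_t\to\infty$ for each $j\notin S$. There is at least one such $j$. Thus, almost surely on $E$,
$$z_t\in U^+\text{ for all large }t,\qquad r_t/\sigma_t\to\infty.\tag{15}$$

**Step 4: a lower bound for $W_t$.** We show that there is a constant $R$ such that, almost surely on $E$,
$$W_t\ge-R\sigma_t^2\quad\text{for all large }t.\tag{16}$$
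Let $\varphi(y)=y+\sqrt{1+y^2}$. It is positive and satisfies $0<\varphi'<2$ and $\varphi''=(1+y^2)^{-3/2}\le2\varphi'$. Fix $R\ge1$ and a large $t$, and put $\ell=R\sigma_t^2$ and $y_u=W_u/\ell$ for $u\ge t$.

Suppose $z_u\in U^+$. By (4) and (12), $|y_{u+1}-y_u|\le1$. Taylor's formula, (12) and (14) give
$$\mathbb E_u\varphi(y_{u+1})-\varphi(y_u)\le\varphi'(y_u)\frac{C\alpha_u^2-\alpha_u\|d_u\|^2}{\ell}+C\varphi''(y_u)\frac{\alpha_u^2\big(\|d_u\|^2+\ell|y_u|+\ell\big)}{\ell^2}.$$
As $\alpha_u/\ell\le\alpha_t/\sigma_t^2\to0$, the terms containing $\|d_u\|^2$ have nonpositive sum. The other terms total at most $C\alpha_u^2/\ell$, with $C$ independent of $R$.

Stop on leaving $U^+$ and sum over $u$. Since $\varphi(0)=1$, Fatou's lemma gives
$$\mathbb P_t\big(z_u\in U^+\text{ for all }u\ge t,\ W_u\to0\big)\le\varphi(y_t)+C/R.$$
Choose $R$ so that $\varphi(-1)+C/R\le1/2$, which is possible because $\varphi(-1)=\sqrt2-1$. Let $E_n$ be the event that $z_u\in U^+$ for all $u\ge n$ and $W_u\to0$. For large $t$, the inequality $W_t<-R\sigma_t^2$ implies $\mathbb P_t(E_n)\le1/2$. Lévy's law gives (16) on each $E_n$, and hence on $E$ by (15).

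**Step 5: contradiction.** By (14), (15) and (16), eventually $r_t^2\le C\|d_t\|^2$ on $E$. Put $Z_t=W_t+(R+1)\sigma_t^2$. There is then a deterministic $C_1$ such that, almost surely on $E$ and for all large $t$,
$$z_t\in U,\qquad\sigma_t^2\le Z_t\le C_1\|d_t\|^2.\tag{17}$$
Fix a large $n$, and let $I_t$ be the indicator that (17) holds at all times from $n$ to $t$. If $I_t=1$, then (12) and $\alpha_t=o(\sigma_t^2)$ imply
$$Z_{t+1}\ge0,\qquad\mathbb E_tZ_{t+1}\le\Big(1-\frac{\alpha_t}{2C_1}\Big)Z_t.$$
Consequently,
$$\sigma_t^2\,\mathbb P(I_t=1)\le\mathbb E[Z_tI_t]\le C\exp\Big(-\frac1{2C_1}\sum_{u=n}^{t-1}\alpha_u\Big).$$
Since $t\alpha_t\to\infty$, the right side decays faster than every power of $t$, whereas $\sigma_t^2\ge1/t$ for large $t$. Hence $\mathbb P(I_t=1)\to0$. A union over $n$ shows that $\mathbb P(E)=0$. ∎

### C.4 Proof of Theorem 4

Countably many of the neighborhoods in Lemma 5 cover all points to which that lemma applies. Together with Theorem 3 and (10), this shows that almost every bounded run converges, with $w_\infty>0$ and $A(z_\infty)$ invertible. On such a run $\mu_t=0$ for large $t$, and Taylor's formula gives
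$$d_{t+1}=d_t-\alpha_t\big(A(z_t)d_t+\vartheta_t\big)+\mathcal O(\alpha_t^2),\qquad\vartheta_t=H(z_t)\xi_t+\lambda^{-1}\nabla F(x_t)P\zeta_t.\tag{18}$$

**Proof of (c).** In this part, constants may depend on the run. Let $\gamma_k=\sqrt{\alpha_{t_k}\log t_k}$, so that $\gamma_{k+1}/\gamma_k\to1$. The sum of $\alpha_t^2$ over the $k$-th window is at most $2\alpha_{t_k}$. By the maximal Azuma inequality and Borel–Cantelli, the partial sums of $\alpha_t\vartheta_t$ in that window are almost surely $\mathcal O(\gamma_k)$. Subtracting these partial sums in (18) and applying the discrete Grönwall inequality gives
$$\max_{t_k\le t\le t_{k+1}}\|d_t\|\le C(\|d_{t_k}\|+\gamma_k),\qquad d_{t_{k+1}}=e^{-A(z_\infty)}d_{t_k}+o(\|d_{t_k}\|)+\mathcal O(\gamma_k).$$

Let $y_k^-$ and $y_k^+$ be the norms of the components of $d_{t_k}/\gamma_k$ in the negative and positive eigenspaces of $A(z_\infty)$. Put $M_k=\max\{y_k^-,y_k^+\}$. For some small $c>0$, some $C$, and all large $k$,
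$$y^-_{k+1}\ge(1+3c)y_k^--cM_k-C,\qquad y^+_{k+1}\le(1-3c)y_k^++cM_k+C.$$
Suppose $M_k=y_k^-\ge C/c$ for one large $k$. Then the same holds at $k+1$, with $M_{k+1}\ge(1+c)M_k$, so $M_k$ grows geometrically. This is impossible, since $d_t$ is bounded and $\gamma_{k+1}/\gamma_k\to1$.

Therefore $M_{k+1}\le\max\{C/c,\ (1-2c)M_k+C\}$ for large $k$. So $M_k$ is bounded, which proves the bound on $\|d_t\|$.

By (6), Azuma's inequality and Borel–Cantelli, $\|PV(z_t)-PV(z_\infty)\|=\mathcal O(\sigma_t\sqrt{\log t})$. The map $z\mapsto(d(z),PV(z))$ is a local diffeomorphism at $z_\infty$, because $A(z_\infty)$ is invertible. Since $\alpha_t=o(\sigma_t^2)$, the bound on $\|z_t-z_\infty\|$ follows.

**Proof of (a).** It remains to exclude negative eigenvalues. Fix a rational $\theta_0>0$, and consider the event that $A(z_\infty)$ has an eigenvalue below $-\theta_0$. Let $-\theta_t$ be the least eigenvalue of $A(z_t)$, and let $v_t$ be a measurably chosen unit eigenvector. On this event, $\theta_t$ eventually lies in a deterministic interval $[\theta_0,C]$. When it does not, replace it by $\theta_0$.

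For large $t$ and $u\ge t$, equation (18) gives
$$\langle v_t,d_{u+1}\rangle=(1+\theta_t\alpha_u)\langle v_t,d_u\rangle-\alpha_u\langle v_t,\vartheta_u\rangle+\alpha_u\,\mathcal O\big(\|z_u-z_t\|\|d_u\|+\alpha_u\big).$$
By (c) and (4), the last $\mathcal O$-term is $o(\sqrt{\alpha_t})$ uniformly in $u\ge t$. Put
$$a_{t,u}=\alpha_u\prod_{l=t}^u(1+\theta_t\alpha_l)^{-1}.$$
Telescoping gives $\sum_ua_{t,u}=1/\theta_t$. Divide the recursion by the product and sum over $u$. Since $d_u$ is bounded,
$$\langle v_t,d_t\rangle-\sum_{u\ge t}a_{t,u}\langle v_t,\vartheta_u\rangle=o(\sqrt{\alpha_t}).\tag{19}$$

We check the hypotheses of Lemma 4. The indices $u$ with $\sum_{l=t}^u\alpha_l\le1$ show that $\nu_t^2=\sum_ua_{t,u}^2\ge c\alpha_t$, while $a_{t,u}\le\alpha_t$. By (7) and conditional independence,
$$\operatorname{Var}_u\langle v_t,\vartheta_u\rangle\ge c\big(\|H(z_u)v_t\|^2+\|P\nabla F(x_u)^\top v_t\|^2\big)\ge c\|A(z_u)v_t\|^2.$$
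This is bounded below under the $\mathcal F_u$-measurable conditions $\|x_u\|\le R_0$ and $\|A(z_u)v_t\|\ge\theta_0/2$. On our event they hold for all $u\ge t$ once $t$ is large.

Apply Lemma 4 to (19) and to its negative. Then $\langle v_t,d_t\rangle/\nu_t$ tends to both $+\infty$ and $-\infty$. So the event has probability zero, and $A(z_\infty)\succ0$.

**Proof of (b).** Write $D(x)=F(x)-F(x_\infty)$ and $M(x)=\max_iD_i(x)$. Consider the augmented Lagrangian
$$\Lambda(x)=\langle w_\infty,D(x)\rangle+\frac1{2\lambda}\|PD(x)\|^2.$$
At $x_\infty$ it has value zero, gradient zero and Hessian $A(z_\infty)$. Hence $\Lambda(x)\ge c\|x-x_\infty\|^2$ nearby. The vector $h=M(x)\mathbf 1-D(x)$ is nonnegative and satisfies $Ph=-PD$. Therefore
$$\Lambda(x)\le M(x)-\big(\min_iw_{\infty,i}\big)\|h\|+\frac{\|h\|^2}{2\lambda}\le M(x)$$
for $x$ near $x_\infty$, where $\|h\|$ is small. ∎

### C.5 Proof of Theorem 5

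Define
$$L(z)=\langle\bar w,V(z)-V(\bar z)\rangle+N\|PV(z)-PV(\bar z)\|^2.$$
By (3), $L$ and its gradient vanish at $\bar z$. Its quadratic part in a tangent direction $(v,\omega)$ is
$$\tfrac12v^\top Hv+\tfrac\lambda2\|\omega\|^2+N\|P\nabla F^\top v-\lambda\omega\|^2.$$
Where the last term vanishes, this equals $\frac12v^\top A(\bar z)v$, which is positive unless $(v,\omega)=0$. By compactness of the unit sphere, the form is positive definite for large $N$.

Thus $c\|z-\bar z\|^2\le L(z)\le C\|z-\bar z\|^2$ on some ball of radius $2\varepsilon$ about $\bar z$ that lies in $U$ and on which all weights are positive. For small $\alpha$, a step from the ball of radius $\varepsilon$ stays in the larger ball and has $\mu_t=0$. Relations (5) and (6) then give $\mathbb E_tL(z_{t+1})\le L(z_t)+C\alpha_t^2$.

Stop at the first exit from the smaller ball. The exit probability is at most $C(\|z_0-\bar z\|^2+\sigma_0^2)/\varepsilon^2$, which is below $\delta$ when $\|z_0-\bar z\|$ and $\alpha$ are small. ∎
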